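\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\FG}{F_{\mathrm{GOE}}}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Stretched exponential relaxation for Brownian motions with one-sided collisions started from the integers}
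\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Brownian motions with one-sided collisions and initial condition $x_n(0)=n$, the upper tail large deviation principle of Weiss implies that $\E e^{\lambda(x_0(t)-t)}$ grows exponentially in $t$ for real $\lambda>0$. We show that this exponential behavior does not extend to imaginary $\lambda$. For every fixed $\lambda\neq0$ with $\Re\lambda\leq0$ we determine the expectation up to a factor $1+o(1)$, and its leading exponent is proportional to $\sqrt t$. It follows that the mean particle density forgets the initial lattice only as $\exp\big(-(\frac23(2\pi)^{3/2}+o(1))\sqrt t\,\big)$, compared with $\exp(-2\pi^2t)$ for symmetric collisions. The amplitude and the phase of the surviving density wave are computed explicitly.
\end{abstract}

\section{Introduction}

Integrable models in the \emph{KPZ universality class} are well understood on two scales. Fluctuations of size $t^{1/3}$ follow the Tracy--Widom laws and their relatives, and deviations of size $t$ are governed by model dependent rate functions; for the TASEP both go back to \cite{Joh00}. Neither description resolves the law of a particle on the scale of the distance between particles. In particular, neither says how long a periodic initial configuration remains visible in the mean density.

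We answer this question for Brownian motions with one-sided collisions \cite{WFS17}. The model has particles $x_n(t)$, $n\in\Z$, driven by independent standard Brownian motions $B_n$. Each particle is reflected to the right off its left neighbor, which does not feel the collision. We always use the periodic initial condition $x_n(0)=n$. Then the law of $x_n(t)-n$ does not depend on $n$, and by \cite[Proposition~2.1]{FSW15}
\begin{equation}\label{eqLPP}
 x_0(t)=\sup_{k\geq0}\big(\mathcal L_k(t)-k\big),\qquad
 \mathcal L_k(t)=\max_{0=t_{-k}\leq\dots\leq t_1=t}\ \sum_{i=-k}^0\big(B_i(t_{i+1})-B_i(t_i)\big).
\end{equation}

Ferrari, Spohn and Weiss \cite{FSW15} found a Fredholm determinant for the law of $X_t=x_0(t)-t$. They proved that $(4/t)^{1/3}X_t$ converges to the GOE Tracy--Widom distribution $\FG$. Weiss \cite{Wei25} showed that $\Pb(X_t\geq at)$ decays exponentially in $t$ for $a>0$. His rate function, written there with the Lambert function, is the Legendre transform of
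\begin{equation}\label{eqOmega}
 \omega(\lambda)=\frac{\lambda^2}{2}\coth\frac\lambda2-\lambda=\frac{\lambda^3}{12}-\frac{\lambda^5}{720}+\dots,\qquad\lambda>0,
\end{equation}
so that $\E e^{\lambda X_t}=e^{t\omega(\lambda)+o(t)}$, see Remark~\ref{remWeiss}. He also observed that for large $a$ the rate function is exponentially close to that of a free Brownian motion. For a free particle the generating function is exponential in $t$ at all complex $\lambda$. Its values at $\lambda\in2\pi\I\Z$ determine how fast a lattice of such particles melts. The nonzero points of $2\pi\I\Z$ are exactly the poles of $\omega$.

This paper shows that both the exponential speed and the similarity with free particles are lost on the imaginary axis. We prove a lower bound, and a matching upper bound, of the form $|\E e^{\I kX_t}|=\exp(-(\frac23|k|^{3/2}+o(1))\sqrt t)$. More precisely, we obtain exact asymptotics at every $\lambda\neq0$ in the closed left half-plane, and from these the asymptotics of the density profile.

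Stretched exponential decay of finite wave number correlations in diffusive systems was predicted from fluctuating hydrodynamics by Delacr\'etaz \cite{Del20}. Subexponential relaxation of density waves was seen in simulations of interacting random walkers \cite{RGGO24}. A decay of the shape $e^{-c|k|^{3/2}}$ was found numerically for the Fourier transform of the stationary KPZ scaling function \cite{PS04}. We are not aware of an earlier proof of such a relaxation law for a particle system in the KPZ class. The convergence theorems \cite{FSW15,NQR20} describe frequencies $k$ of order $t^{-1/3}$. At fixed $k$ one has to rule out cancellations in an oscillatory integral, and for this we study the determinant at complex arguments. The tools taken from earlier work are the cubic normal form of \cite{CFU57}, the commutator method of \cite{TW94}, and the asymptotics of the Hastings--McLeod function and of $\FG$ \cite{FIKN06,BBD08}.

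\section{Main Results}

Let $\zeta_{\mathrm R}$ denote the Riemann zeta function, and put
\begin{equation}
 c_*=2^{-7/24}\sqrt\pi\,e^{1/4+\zeta_{\mathrm R}'(-1)/2}.
\end{equation}
Powers of complex numbers are principal unless stated otherwise.

\begin{theorem}\label{thmLaplace}
Let $x_n(0)=n$ for all $n\in\Z$. As $t\to\infty$, uniformly for $\mu$ in compact subsets of $\{\Re\mu\geq0\}\setminus\{0\}$,
\begin{equation}\label{eqLaplace}
 \E\,e^{-\mu(X_t-1/3)}=\big(c_*+o(1)\big)\,\Theta^{23/24}\exp\Big(\frac23\Theta^2-\frac23\Theta\Big),\qquad\Theta=(2t)^{1/4}\mu^{3/4}.
\end{equation}
In particular, for every real $k\neq0$,
\begin{equation}\label{eqChar}
 \lim_{t\to\infty}t^{-1/2}\log\big|\E\,e^{\I kx_0(t)}\big|=-\frac23|k|^{3/2}.
\end{equation}
\end{theorem}

The mean density $\rho_t$ is defined by $\rho_t(x)\D x=\sum_n\Pb(x_n(t)\in\D x)$. It has period $1$ and average $1$.

\begin{theorem}\label{thmDensity}
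Let $x_n(0)=n$ for all $n\in\Z$, and set $\vartheta=2(\pi^3t)^{1/4}$. As $t\to\infty$, uniformly in $x\in\R$,
\begin{equation}\label{eqDensity}
 \rho_t(x)=1+2c_*\vartheta^{23/24}\exp\Big(-\frac{\sqrt2}3\vartheta^2-\frac23\vartheta\cos\frac{3\pi}8\Big)\Big[\cos\Big(2\pi\big(x-t-\tfrac13\big)+\psi\Big)+o(1)\Big],
\end{equation}
where $\psi=\frac{\sqrt2}3\vartheta^2-\frac23\vartheta\sin\frac{3\pi}8+\frac{23\pi}{64}$. In particular,
\begin{equation}
 \lim_{t\to\infty}t^{-1/2}\log\,\sup_x|\rho_t(x)-1|=-\frac23(2\pi)^{3/2}.
\end{equation}
\end{theorem}

With symmetric collisions the unlabeled particles are independent, and the density is $1+2e^{-2\pi^2t}(\cos2\pi x+o(1))$. For one-sided collisions, Theorem~\ref{thmDensity} excludes every bound $Ce^{-ct^\beta}$ with $\beta>1/2$. To leading order the surviving wave travels at the particle velocity $1$, and not at the characteristic velocity $2$.

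\begin{remark}\label{remWeiss}
The pairs $z<-1<\phi<0$ with $ze^z=\phi e^\phi$ are parametrized by $\lambda=\phi-z>0$ through
\begin{equation}\label{eqParam}
 z=-\frac{\lambda}{1-e^{-\lambda}},\qquad\phi=-\frac\lambda{e^\lambda-1}.
\end{equation}
In this parameter the rate function of \cite[Theorem~2]{Wei25} reads $\max_{\lambda>0}(a\lambda-\omega(\lambda))$, and $\omega'(\lambda)=-(z+1)(\phi+1)$ is increasing. Varadhan's lemma, whose moment condition follows from Gaussian concentration in \eqref{eqLPP}, gives $t^{-1}\log\E e^{\lambda X_t}\to\omega(\lambda)>0$. So \eqref{eqLaplace} fails for $\mu<0$. We do not treat nonreal $\mu$ with $\Re\mu<0$.
\end{remark}

Both theorems rest on two estimates for $F_t(x)=\Pb(X_t\leq x)$ at complex $x$. Set $\e=(4/t)^{1/3}$ and, for fixed $M>0$,
\[
 \mathcal R_t=\big\{x\in\C:\ |\Im x|\leq M\sqrt t,\ -M\sqrt t\leq\Re x\leq2t^{9/10}\big\}.
\]

\begin{proposition}\label{propUpper}
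The function $F_t$ is entire. For all $M,\eta>0$ there is $c>0$ such that, for large $t$ and all $x\in\mathcal R_t$,
\[
 |F_t(x)-1|\leq\exp\Big(\frac{(\Im x-\Re x)_+^3+(-\Im x-\Re x)_+^3}{12t}+\eta\sqrt t-\frac\e2\Re x\Big)+e^{-ct}.
\]
\end{proposition}

\begin{proposition}\label{propSector}
As $t\to\infty$, uniformly for $-x/\sqrt t$ in compact subsets of the sector $\{\xi\neq0:|\arg\xi|<\pi/3\}$,
\[
 F_t(x)=\FG\big(\e(x-\tfrac13)\big)\,(1+o(1)).
\]
\end{proposition}

Shifts of order one, like the $1/3$ here, are known to improve the Tracy--Widom approximation in other models \cite{FF11}. Proposition~\ref{propSector} has a relative error, at complex arguments of $\FG$ of size $t^{1/6}$.

In the proofs $t$ is large, and $c,C$ are positive constants which may change from line to line. They may depend on fixed parameters, but not on $t$ or $x$.

\section{Contour integral representation}

We use the following case of \cite[Proposition~2.2]{FSW15}, in the sign convention of \cite[Proposition~3]{Wei25}. Let $\phi(z)=W_0(ze^z)$, where $W_0$ is the principal branch of the Lambert function.

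\begin{proposition}\label{propFSW}
For real $x$, $F_t(x)$ is the Fredholm determinant $\det(1-K_t)$ on $(t+x,\infty)$, where
\[
 K_t(\xi,\xi')=\frac1{2\pi\I}\int_{\Gamma_-}\D z\,e^{t(z^2-\phi(z)^2)/2+z\xi-\phi(z)\xi'}.
\]
Here $\Gamma_-$ is any path from $\infty e^{-\I\theta}$ to $\infty e^{\I\theta}$, $\theta\in[\pi/2,3\pi/4)$, which crosses the real axis to the left of $-1$ and on which $\phi$ is continuous and bounded.
\end{proposition}

For a kernel $K$ and a complex measure $m$ we write
\[
 \Det(K,m)=\sum_{n\geq0}\frac{(-1)^n}{n!}\int\det_{1\leq i,j\leq n}[K(z_i,z_j)]\,\D m(z_1)\cdots\D m(z_n).
\]
The paths chosen below satisfy $\sup\Re z<-1$ and $\sup|\phi|<1$. We can therefore integrate out the variables $\xi$ in the Fredholm series, and obtain
\begin{equation}\label{eqSeries}
 F_t(x)=\Det\Big(\frac1{\phi(z)-z'},\ e^{t\Omega(z)-x(\phi(z)-z)}\frac{\D z}{2\pi\I}\Big),\qquad\Omega(z)=\frac{(z+1)^2-(\phi(z)+1)^2}2.
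\end{equation}
The kernel is bounded and the weight has Gaussian decay. By Hadamard's inequality the right side is entire in $x$. By the identity theorem it is independent of the path for complex $x$ as well, so the path may be chosen depending on $x$.

For small $\lambda\neq0$ with $|\arg\lambda|\leq\pi/3$, the second number in \eqref{eqParam} lies in the unit disc, which is contained in the range of $W_0$. Hence it equals $\phi(z)$, and the exponent in \eqref{eqSeries} is $t\omega(\lambda)-x\lambda$. Following \cite{CFU57}, we make this exponent exactly cubic. There are functions $\Lambda(\zeta,a)$ and $\hat a(a)$, analytic near the origin and with $\Lambda$ odd in $\zeta$, such that
\begin{equation}\label{eqCFU}
 \omega(\Lambda)-a\Lambda=\frac{\zeta^3}{12}-\hat a\zeta,\qquad\Lambda(\zeta,0)=\zeta+\frac{\zeta^3}{180}+\Or(\zeta^5),\qquad\hat a=a+\frac{a^2}{45}+\Or(a^3).
\end{equation}
Indeed, for $a=0$ take $\hat a=0$ and the inverse $\Lambda_0$ of the odd function $\lambda(12\omega(\lambda)/\lambda^3)^{1/3}$. The linearization of the equation is $(g,\hat a)\mapsto\omega'(\Lambda_0)g+\hat a\zeta$. Let $\mathcal H$ be the space of bounded odd analytic functions on a small disc. Since $\omega'(\Lambda_0(\zeta))/\zeta^2$ is even and has no zeros there, the linearization is an isomorphism $\mathcal H\times\C\to\mathcal H$, and the analytic implicit function theorem applies. Writing $\Lambda=l_1\zeta+l_3\zeta^3+\dots$ and comparing coefficients gives $\hat a=al_1$ and $l_1^3=1+12al_3$. This yields the expansion of $\hat a$.

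For $x\in\mathcal R_t$ we take $a=x/t$, which tends to $0$, and set
\begin{equation}\label{eqDefs}
 s=\e t\hat a=\e\Big(x+\frac{x^2}{45t}+\Or\Big(\frac{|x|^3}{t^2}\Big)\Big),\qquad Z(\zeta)=\frac{2\Lambda}{1-e^{-\Lambda}}-2=\Lambda+\frac{\Lambda^2}6+\Or(\Lambda^4).
\end{equation}
With $\lambda=\Lambda(\zeta,a)$ and $\zeta=\e w$ we then have
\begin{equation}\label{eqChange}
 z=-1-\tfrac12Z(\zeta),\qquad\phi(z)=-1-\tfrac12Z(-\zeta),\qquad t\omega(\lambda)-x\lambda=\frac{w^3}3-sw.
\end{equation}
The function $Z$ is univalent on a fixed disc. Hence, for some fixed $\delta_0>0$,
\begin{equation}\label{eqb}
 \frac{Z'(\zeta)}{Z(\zeta)-Z(-\zeta')}=\frac1{\zeta+\zeta'}+\sum_{j,k\geq0}b_{jk}\zeta^j\zeta'^k,\qquad|b_{jk}|\leq C\delta_0^{-j-k},
\end{equation}
with coefficients that are continuous in $a$. Define
\[
 \sC(w,w')=\frac1{w+w'},\qquad\sB(w,w')=\sum_{j,k\geq0}b_{jk}\e^{j+k+1}w^jw'^k,\qquad\D m(w)=e^{w^3/3-sw}\frac{\D w}{2\pi\I}.
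\]
The measure $m$ lives on the wedge $1+e^{\pm\I\pi/4}\R_+$, oriented upwards. Its restriction to $|\e w|\leq\delta$ is denoted by $m_\delta$.

On the ray with sign $\pm$ we use the coordinate $r=\Re(e^{\mp\I\pi/4}w)\geq1/\sqrt2$, so that $|w|^2=r^2+1/2$. Direct expansion gives
\begin{equation}\label{eqWeight}
 \Re\Big(\frac{w^3}3-sw\Big)\leq-\Re s+\frac{\alpha_\pm r-r^3/3}{\sqrt2}+Cr^2,\qquad\alpha_\pm=(\pm\Im s-\Re s)_+.
\end{equation}
If $\Re x\leq2M\sqrt t$, then $s=\e x+\Or(\e)$. In the rest of $\mathcal R_t$ we have $|\arg s|<\pi/4$, so $\alpha_\pm=0$, and $\Re s\geq\frac\e2\Re x$. In both cases $\alpha_\pm$ and $-\Re s$ are at most $Ct^{1/6}$, and therefore
\begin{equation}\label{eqWeight2}
 |e^{w^3/3-sw}|\leq\exp\big(Ct^{1/4}-|w|^3/5\big).
\end{equation}

\begin{proposition}\label{propLocal}
For every sufficiently small fixed $\delta>0$, uniformly for $x\in\mathcal R_t$,
\[
 F_t(x)=\Det(\sC+\sB,m_\delta)+\Or(e^{-ct}).
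\]
\end{proposition}

\begin{proof}
Consider first the two curves $z=-1-p\pm\I\max(p,2p-2)$, $p>0$. On them $|z|^2<e^{2p}$, that is, $|ze^z|<1/e$. The function $-W_0(-u)$ has positive Taylor coefficients and equals $1$ at $u=1/e$, so $|\phi|<1$. Write $\phi=-1+u+\I v$ with $u>0$. Then $|\phi e^\phi|<1/e$ gives
\[
 (1-u)^2+v^2<e^{-2u}<(1-u)^2+u^2,
\]
hence $\Re(\phi+1)^2>0$. Also $\Re(z+1)^2\leq0$, and this quantity is asymptotic to $-3p^2$. It follows that $\Re\Omega\leq-c|z|^2$ and $|\phi|\leq1-c$ when $p$ is bounded away from $0$.

The inner part of $\Gamma_-$ is the image under \eqref{eqChange} of the support of $m_\delta$. Its endpoints are within $\Or(\delta^2)$ of the points $-1-\frac\delta2e^{\pm\I\pi/4}$. We join them to these points by segments and continue along the two curves. On the segments $\lambda=\delta e^{\pm\I\pi/4}+\Or(\delta^2)$, so $\Re\Omega\leq-c$ by \eqref{eqOmega}. The resulting path is allowed in Proposition~\ref{propFSW}, and on all of it $\Re z\leq-1-c\e$ and $|\phi|\leq1-c\e$.

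The measure in \eqref{eqSeries} has total variation at most $\exp(Ct^{1/4})$ on the inner part, by \eqref{eqWeight2}. On the rest its total variation is at most $e^{-ct}$, because $x=o(t)$. Moreover
\[
 \frac1{\phi(z)-z'}=-\sum_{j\geq0}\frac{\phi(z)^j}{z'^{\,j+1}},\qquad\Big|\frac{\phi(z)^l}{z^{j+1}}\Big|\leq e^{-c\e(j+l)},
\]
and $\e(j+l)\geq\sqrt{j+l}$ if $j+l\geq t^{2/3}$. By Lemma~\ref{lemTrunc} below, we may restrict \eqref{eqSeries} to the inner part with an error $\Or(e^{-ct})$. There we substitute \eqref{eqChange}. The sign in $\D z=-\frac12Z'(\zeta)\D\zeta$ is cancelled by the reversal of orientation, and \eqref{eqb} gives the claim.
\end{proof}

\begin{lemma}\label{lemTrunc}
Let the complex measures $m',m''$ and the kernel $K(z,z')=\sum_{j\geq0}f_j(z)g_j(z')$ depend on $t$. Assume that the partial sums are bounded in modulus by $k(z)k(z')$ for some $k\in L^2(|m'|+|m''|)$, and that for all $j,l\geq0$
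\[
 \int|g_jf_l|\,\big(\D|m'|+e^{ct}\D|m''|\big)\leq\exp\big(Ct^{1/4}-c\sqrt{j+l}\;\mathbf 1_{j+l\geq t^{2/3}}\big).
\]
Then there are $C',t_0$, depending only on $c,C$, such that for $t\geq t_0$
\[
 |\Det(K,m')|\leq\exp(C't^{11/12}),\qquad|\Det(K,m'+m'')-\Det(K,m')|\leq e^{-ct/2}.
\]
\end{lemma}

\begin{proof}
For $|v|\leq e^{ct}$ let $N_{jl}=\int g_jf_l\,\D(m'+vm'')$. If $K$ is replaced by a partial sum, then $\Det(K,m'+vm'')$ is the determinant of a finite section of $1-N$. Its modulus is at most $\prod_j(1+\sum_l|N_{jl}|)$. Each factor with $j<t^{2/3}$ is at most $\exp(2Ct^{1/4})$, and the product of the other factors is bounded. By dominated convergence the resulting bound $\exp(C't^{11/12})$ holds for $K$ itself. The Schwarz lemma in the variable $v$ gives the second assertion.
\end{proof}

\section{Upper bound in the complex plane}

We bound each term of the series in Proposition~\ref{propLocal} by the ground state energy of a logarithmic gas. Its interaction is $G(z,z')=\log|(z+\overline{z'})/(z-z')|$, the Green function of the right half-plane.

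\begin{proof}[Proof of Proposition~\ref{propUpper}]
We have already seen that $F_t$ is entire. Let $\ell(\zeta,\zeta')=\log\frac{Z(\zeta)-Z(\zeta')}{\zeta-\zeta'}$ and $\zeta_i=\e w_i$. Cauchy's determinant formula gives
\[
 \det_{1\leq i,j\leq n}[(\sC+\sB)(w_i,w_j)]=\prod_i\frac{\e Z'(\zeta_i)}{Z(\zeta_i)-Z(-\zeta_i)}\prod_{i<j}\Big(\frac{w_i-w_j}{w_i+w_j}\Big)^2e^{\ell_{ij}},
\]
where $\ell_{ij}=\ell(\zeta_i,\zeta_j)+\ell(-\zeta_i,-\zeta_j)-\ell(\zeta_i,-\zeta_j)-\ell(-\zeta_i,\zeta_j)$. The factors in the first product are bounded. Since $\ell_{ij}$ vanishes if $\zeta_i=0$ or $\zeta_j=0$, we have $|\ell_{ij}|\leq C_0\e^2r_ir_j$ with $C_0$ independent of $\delta$.

Two points on different rays enclose an angle smaller than $\pi/2$ at the origin, so $|w_i-w_j|\leq|w_i+w_j|$. For two points on the same ray, $|w_i-w_j|/|w_i+w_j|\leq e^{-G(r_i,r_j)}$. Let $E_\pm=\sum_{i\neq j}G(r_i,r_j)$, summed over the points of the ray $\pm$. For $r,r'\in[1/\sqrt2,\delta/\e]$ we have
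\begin{equation}\label{eqGlower}
 G(r,r')\geq2\,\frac{\min(r,r')}{\max(r,r')}\geq\max\Big(\frac1{rr'},\frac{2\e^2rr'}{\delta^2}\Big).
\end{equation}
Splitting $\sum_ir_i$ between the two rays, we deduce
\[
 \sum_{i<j}|\ell_{ij}|\leq\tfrac12C_0\Big(\e\sum_ir_i\Big)^2\leq C_0\delta^2(n+E_++E_-).
\]
Fix a small $\theta>0$ and take $\delta$ with $C_0\delta^2\leq\theta$. By \eqref{eqWeight}, for $n\geq1$ the integrand of the $n$-th term is at most $\exp(-(\Re s)_++T_++T_-)$ in modulus, where
\[
 T_\pm=\sum_i\Big(\frac{\alpha_\pm r_i-r_i^3/3}{\sqrt2}+Cr_i^2+Ct^{1/6}\Big)-(1-\theta)E_\pm
\]
and the sum runs over the points of the ray $\pm$.

Apply Lemma~\ref{lemGas} below with $\alpha=\alpha_\pm/(1-2\theta)$, and multiply the result by $1-2\theta$. This leaves a multiple of $\theta$ of both the cubic term and the interaction:
\[
 T_\pm\leq\frac{\alpha_\pm^3}{48(1-2\theta)^2}+\sum_i\Big(Ct^{1/6}-\frac\theta3r_i^3\Big)-\theta E_\pm.
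\]
Young's inequality gives $Ct^{1/6}-\theta r^3/3\leq C't^{2/9}/r$. With $\Sigma=\sum_i1/r_i$, \eqref{eqGlower} gives $E_\pm\geq\Sigma^2-\sqrt2\,\Sigma$. Maximizing over $\Sigma$ shows that the last two terms together are at most $Ct^{4/9}$, for every $n$. The support of $m_\delta$ has length $\Or(t^{1/3})$, so integration and summation over $n$ cost a factor $\exp(Ct^{1/3})$. Thus
\[
 |\Det(\sC+\sB,m_\delta)-1|\leq\exp\Big(\frac{\alpha_+^3+\alpha_-^3}{48(1-2\theta)^2}+Ct^{4/9}-(\Re s)_+\Big).
\]
By the discussion after \eqref{eqWeight}, we have $(\Re s)_+\geq\frac\e2\Re x-C$ and
\[
 \frac{\alpha_\pm^3}{48}=\frac{(\pm\Im x-\Re x)_+^3}{12t}+\Or(1)=\Or(\sqrt t).
\]
Since $4/9<1/2$, the claim follows when $\theta$ is small enough.
\end{proof}

\begin{lemma}\label{lemGas}
Let $\alpha\geq0$ and $V(r)=(\alpha r-r^3/3)/\sqrt2$. For distinct $r_1,\dots,r_n\geq1/\sqrt2$,
\[
 \sum_iV(r_i)-\sum_{i\neq j}G(r_i,r_j)\leq\frac{\alpha^3}{48}+\sum_i(\alpha+\log4r_i).
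\]
\end{lemma}

\begin{proof}
The case $\alpha=0$ is trivial. Otherwise let $b=\sqrt{2\alpha}$ and $g(z)=V(z)+(z^2-b^2)^{3/2}/(3\sqrt2)$, where the root is cut along $[-b,b]$ and asymptotic to $z$. Then $g(\infty)=0$ and $g'(z)=-(z-\sqrt{z^2-b^2})^2/(2\sqrt2)$. So $U=\Re g$ is $\alpha$-Lipschitz. It vanishes on $\I\R$, equals $V$ on $[0,b]$, and is at least $V$ on $[b,\infty)$. The jump of its normal derivative across $[0,b]$ shows that on the right half-plane
\[
 U(z)=2\int G(z,r)\,\D\nu(r),\qquad\D\nu(r)=\frac{r\sqrt{b^2-r^2}}{2\sqrt2\,\pi}\,\mathbf 1_{[0,b]}(r)\,\D r.
\]
Write $G(\cdot,\cdot)$ also for the mutual energy of two measures. Then $G(\nu,\nu)=\frac12\int V\D\nu=\alpha^3/48$.

Let $\sigma_i$ be the uniform probability measure on the circle of radius $1/2$ around $r_i$, and $\sigma=\sum_i\sigma_i$. We have $G(\sigma_i,\sigma_i)=\log4r_i$, and $G(\sigma_i,\sigma_j)\leq G(r_i,r_j)$ by superharmonicity. The Green energy of $\sigma-\nu$ is nonnegative, so
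\[
 \sum_iV(r_i)-n\alpha\leq\int U\,\D\sigma=2G(\nu,\sigma)\leq G(\nu,\nu)+G(\sigma,\sigma).
\]
This is the assertion.
\end{proof}

\section{Tracy--Widom asymptotics in a sector}

Let $q$ be the Hastings--McLeod solution of $q''=sq+2q^3$, and let $h=q'^2-sq^2-q^4$, so that $h'=-q^2$. Let $H_s$ be the operator on $L^2(\R_+)$ with kernel $\mathrm{Ai}(u+v+s)$. We need the following known facts.

\begin{proposition}\label{propKnown}
\begin{enumerate}
\item[(a)] \cite{TW94,TW96,FS05} For real $s$ one has $\FG(s)=\det(1-H_s)$ and $\det(1\mp H_s)=\exp\big(-\frac12\int_s^\infty(h\pm q)\big)$.
\item[(b)] \cite[Theorem~11.7]{FIKN06}, \cite[Theorem~2.1, Proposition~3.2]{HXZ16} The meromorphic function $q$ has no poles in $|\arg(-s)|\leq\pi/3$. As $s\to\infty$ in any closed subsector of $|\arg(-s)|<\pi/3$, one has $q(s)=\sqrt{-s/2}\,(1+o(1))$.
\item[(c)] \cite{BBD08} With $\tau_1=2^{-11/48}e^{\zeta_{\mathrm R}'(-1)/2}$, as $s\to-\infty$,
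\begin{equation}\label{eqBBD}
 \FG(s)=\tau_1(-s)^{-1/16}\exp\Big(\frac{s^3}{24}-\frac{(-s)^{3/2}}{3\sqrt2}\Big)(1+o(1)).
\end{equation}
\end{enumerate}
\end{proposition}

Since $\mathrm{Ai}(u+v+s)=\int e^{-(u+v)w}\D m(w)$, we have $\det(1\mp H_s)=\Det(\pm\sC,m)$. These functions of $s$ are entire, with logarithmic derivatives $\frac12(h\pm q)$. Hence they have no zeros in the sector of (b).

In its closed subsectors, Cauchy's estimates give $q''=\Or(|s|^{-3/2})$. The differential equation then gives $q^2+s/2=\Or(|s|^{-2})$, so $q=\sqrt{-s/2}+\Or(|s|^{-5/2})$. This expansion can be differentiated, and
\[
 h=\frac{s^2}4+q'^2-\Big(q^2+\frac s2\Big)^2=\frac{s^2}4-\frac1{8s}+\Or(|s|^{-4}).
\]
Integrating $\frac12(h+q)$ along circular arcs from the negative axis, we see that \eqref{eqBBD} holds uniformly in these subsectors.

To prove Proposition~\ref{propSector} we may pass to subsequences. So in the rest of this section $-x/\sqrt t$ converges to a point of the open sector, and we put $\kappa=\lim x^2/t$. Then
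\begin{equation}\label{eqSizes}
 |s|\asymp t^{1/6},\qquad|q|\asymp t^{1/12},\qquad q'=\Or(t^{-1/12}),\qquad\e q^2(s+q^2)\to-\kappa.
\end{equation}
Write $\langle f,g\rangle=\int fg\,\D m$, and let $\sC$ act by integration against $m$. Define
\[
 R_\pm=(1\mp\sC)^{-1},\qquad A^\pm_{jk}=\langle w^j,R_\pm w^k\rangle,\qquad I_{jk}(\kappa)=\int_0^\kappa\frac{(-u)^{j+k}}{j!\,k!}\,\D u.
\]
The perturbation $\sB$ enters the determinant only through moments of this type.

\begin{proof}[Proof of Proposition~\ref{propSector}]
Fix a small $\delta\leq\delta_0/4$. Let $A^\delta_{jk}$ be defined like $A^+_{jk}$, with $m_\delta$ in place of $m$. We first compare these two families. For $N_{jk}(w,w')=(\e w/\delta)^j(\e w'/\delta)^k$ we have
\begin{equation}\label{eqRankOne}
 \Det(\sC+N_{jk},m)=\Det(\sC,m)\big(1-(\e/\delta)^{j+k}A^+_{jk}\big),
\end{equation}
and similarly for $m_\delta$. With $T(w)=(w-1)/(w+1)$,
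\[
 \sC(w,w')=\sum_{l\geq0}\frac{2\,T(w)^lT(w')^l}{(w+1)(w'+1)}.
\]
On the wedge $|T(w)|\leq e^{-1/(4|w|)}$, and so $|T(w)|^le^{-|w|}\leq e^{-\sqrt l}$. On the support of $m_\delta$ we have $|\e w/\delta|\leq1$. On the rest of the wedge $|w|^3\geq ct$, and $|\e w/\delta|^{j+k}\leq\exp(o(1)|w|^3)$ provided that $j+k\leq t^{19/20}$.

In view of \eqref{eqWeight2}, Lemma~\ref{lemTrunc} therefore applies to $\sC$ and to $\sC+N_{jk}$ with $m'=m_\delta$. We may always take $m''=0$. We may take $m''=m-m_\delta$ for $\sC$, and for $\sC+N_{jk}$ if $j+k\leq t^{19/20}$. By \eqref{eqBBD}, $|\FG(s)|\geq e^{-C\sqrt t}$. Hence $\Det(\sC,m_\delta)=\FG(s)(1+o(1))$, and \eqref{eqRankOne} gives
\begin{align*}
 \e^{j+k}|A^\delta_{jk}|&\leq\delta^{j+k}\exp(Ct^{11/12})&&\text{for all }j,k,\\
 \e^{j+k}|A^\delta_{jk}-A^+_{jk}|&\leq\delta^{j+k}e^{-ct}&&\text{for }j+k\leq t^{19/20}.
\end{align*}
Use the first bound for $j+k>t^{19/20}$, noting that $19/20>11/12$. For the other indices use the second bound together with Lemma~\ref{lemMoments} below. We find that $\hat A_{jk}=\e^{j+k+1}A^\delta_{jk}$ satisfies
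\[
 |\hat A_{jk}|\leq C(2\delta)^{j+k}\quad\text{for all }j,k,\qquad\hat A_{jk}\to I_{jk}(\kappa)\quad\text{for fixed }j,k.
\]

By \eqref{eqb}, $\delta_0^{j-k}\sum_l|b_{jl}\hat A_{lk}|\leq C2^{-k}$. With Hadamard's inequality, this dominates the expansion of $\det(1-b\hat A)$ in principal minors. The identity
\[
 \Det(\sC+\sB,m_\delta)=\Det(\sC,m_\delta)\det(1-b\hat A)
\]
holds for polynomial truncations of $\sB$ by the formula for finite rank perturbations. It extends to $\sB$ by dominated convergence. The same domination and Lemma~\ref{lemLimit} below show that $\det(1-b\hat A)\to e^{-\kappa/6-\kappa^2/90}$. So Proposition~\ref{propLocal} yields
\[
 F_t(x)=\FG(s)\,e^{-\kappa/6-\kappa^2/90}(1+o(1)).
\]
Finally, $s-\e(x-\frac13)=\e(\frac13+\frac\kappa{45}+o(1))$ by \eqref{eqDefs}, and $\e s^2/8\to\kappa/2$. By \eqref{eqBBD},
\[
 \FG(s)\big/\FG\big(\e(x-\tfrac13)\big)\to e^{\kappa/6+\kappa^2/90}.
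\]
The two exponential factors cancel.
\end{proof}

\begin{lemma}\label{lemMoments}
For fixed $j,k$ we have $\e^{j+k+1}A^\pm_{jk}\to\pm I_{jk}(\kappa)$. For every $\eta>0$ there is $C$ such that $\e^{j+k+1}|A^\pm_{jk}|\leq C\eta^{j+k}$ for large $t$ and all $j+k\leq t^{19/20}$.
\end{lemma}

\begin{proof}
We work with functions that are holomorphic in $\Re w>0$ and grow at most polynomially in each half-plane $\Re w\geq c$. This class is preserved by $\sC$, by $R_\pm$, by differentiation and by multiplication with $w$. The operators $\sC$ and $R_\pm$ are symmetric for $\langle\cdot,\cdot\rangle$. Let $P(w)=w^2-s$. The form of the kernel and an integration by parts give
\begin{equation}\label{eqComm}
 w\,\sC f+\sC(wf)=\langle1,f\rangle,\qquad(\sC f)'=-\sC(f'+Pf).
\end{equation}
Put $f_\pm=R_\pm1$ and $a^\pm_j=A^\pm_{j0}=\langle w^j,f_\pm\rangle$. The first identity implies $wR_\pm g-R_\mp(wg)=\pm\langle f_\pm,g\rangle f_\mp$. Thus
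\begin{equation}\label{eqA}
 A^\pm_{j,k+1}=A^\mp_{j+1,k}\pm a^\pm_ja^\mp_k,
\end{equation}
and it suffices to study the numbers $a_j^\pm$.

\emph{Initial values.} Differentiation in $s$ multiplies $m$ by $-w$. Hence
\[
 \partial_s\log\Det(\pm\sC,m)=\pm\tfrac12\tr\big(R_\pm(\sC w+w\sC)\big)=\pm\tfrac12a_0^\pm,\qquad\partial_sa_0^\pm=-\langle f_\pm,wf_\pm\rangle.
\]
Take $f=f_\pm$ in the first identity of \eqref{eqComm}, pair it with $f_\pm$, and use $\sC f_\pm=\pm(f_\pm-1)$. This gives $(a_0^\pm)^2\pm2a_1^\pm=\pm2\langle f_\pm,wf_\pm\rangle$. By Proposition~\ref{propKnown}(a),
\begin{equation}\label{eqInit}
 a_0^\pm=q\pm h,\qquad(a_0^\pm)^2\pm2a_1^\pm=2(q^2\mp q').
\end{equation}

\emph{Recurrence.} Applying the first identity of \eqref{eqComm} twice gives $Pf_\pm=R_\pm P_\pm$, where $P_\pm=P\pm(a_0^\pm w-a_1^\pm)$. The second identity gives $f_\pm'+Pf_\pm=R_\mp(Pf_\pm)$. Since $2R_+R_-=R_++R_-$, we get
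\[
 2(f_\pm'+Pf_\pm)=Pf_\pm+R_\mp P_\pm.
\]
Pair this with $w^j$ and integrate by parts on the left:
\[
 -2ja^\pm_{j-1}=a^\pm_{j+2}-sa^\pm_j+A^\mp_{j2}\pm a_0^\pm A^\mp_{j1}-(s\pm a_1^\pm)a_j^\mp.
\]
By \eqref{eqA}, $A^\mp_{j1}=a^\pm_{j+1}\mp a^\mp_ja^\pm_0$ and $A^\mp_{j2}=a^\mp_{j+2}\pm a^\pm_{j+1}a^\mp_0\mp a^\mp_ja^\pm_1$. Set $S_j=a^+_j+a^-_j$ and $\Delta_j=a^+_j-a^-_j$. With \eqref{eqInit} we arrive at
\[
 -2ja^\pm_{j-1}=S_{j+2}-sS_j\pm2qa^\pm_{j+1}-2(q^2\mp q')a^\mp_j,\qquad j\geq0.
\]
The sum of these two equations gives, for $j\geq2$,
\begin{equation}\label{eqS}
 S_j=-q\Delta_{j-1}+(s+q^2)S_{j-2}+q'\Delta_{j-2}-(j-2)S_{j-3}.
\end{equation}
By \eqref{eqInit}, $S_0=2q$ and $S_1=-2qh-2q'$. So \eqref{eqS} also holds for $j=0,1$ if we put $\Delta_{-1}=-2$ and let all other terms with negative index vanish. The difference of the two equations gives $-(j+1)\Delta_j=q(S_{j+2}+q\Delta_{j+1})+q'S_{j+1}$ for $j\geq0$. Inserting \eqref{eqS} twice, we obtain
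\begin{equation}\label{eqDelta}
 -(j+1)\Delta_j=q(s+q^2)S_j+q'^2\Delta_{j-1}+\big(q'(s+q^2)-jq\big)S_{j-1}-(j-1)q'S_{j-2}.
\end{equation}

\emph{Asymptotics.} Let $\sigma_j=\e^jS_j/q$ and $d_j=\e^{j+1}\Delta_j$. For $0\leq j\leq t^{19/20}$ we have $j\e^3\to0$. By \eqref{eqSizes}, equations \eqref{eqS} and \eqref{eqDelta} become
\begin{align*}
 \sigma_j&=-d_{j-1}+o(1)\big(|\sigma_{j-2}|+|d_{j-2}|+|\sigma_{j-3}|\big),\\
 d_j&=\frac{\kappa+o(1)}{j+1}\,\sigma_j+o(1)\big(|d_{j-1}|+|\sigma_{j-1}|+|\sigma_{j-2}|\big),
\end{align*}
where the terms $o(1)$ are uniform in this range of $j$. Starting from $d_{-1}=-2$, induction shows that for fixed $j$ the number $\sigma_j$ stays bounded and
\[
 d_j\to-\frac{2(-\kappa)^{j+1}}{(j+1)!}=2I_{j0}(\kappa).
\]
In particular the bounds $|d_j|\leq K\eta^j$ and $|\sigma_j|\leq2K\eta^{j-1}$ hold with some constant $K$ for all $j\leq4(|\kappa|+1)/\eta$. For larger $j\leq t^{19/20}$ they follow by induction from the two equations, once $t$ is large.

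Now $\e^{j+1}a_j^\pm=\frac12(\e q\sigma_j\pm d_j)$ and $\e q\to0$, which proves the lemma for $k=0$. Iterating \eqref{eqA} gives $\e^{j+k+1}|A^\pm_{jk}|\leq C(k+1)\eta^{j+k}$. This suffices because $\eta$ is arbitrary. The limits follow from \eqref{eqA} by induction on $k$, since $I_{j,k+1}+I_{j+1,k}=-I_{j0}I_{k0}$.
\end{proof}

\begin{lemma}\label{lemLimit}
Let $b$ be the matrix of \eqref{eqb} at $a=0$. Then $\det(1-bI(\kappa))=e^{-\kappa/6-\kappa^2/90}$ for all $\kappa\in\C$.
\end{lemma}

\begin{proof}
From $|I_{lk}|\leq|\kappa|^{l+k+1}/(l!\,k!)$ we get $\delta_0^{j-k}|(bI)_{jk}|\leq e^{C(1+|\kappa|)}2^{-k}$. The principal minors of size $n$ therefore contribute at most $Cn^{n/2}e^{Cn(1+|\kappa|)}2^{-n(n-1)/2}$. So the determinant is an entire function of $\kappa$ of order at most $2$.

We show that it has no zeros. At a zero there is a nonzero sequence $g_j=\Or(\delta_0^{-j})$ with $g_j=\sum_k(bI)_{jk}g_k$. Define
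\[
 g(u)=\sum_kg_k\frac{(-u)^k}{k!},\qquad P_u(\zeta)=\sum_j(-\zeta)^jg^{(j)}(u),\qquad Q(\zeta)=\frac1\zeta\int_0^\kappa e^{u/\zeta}g(u)\,\D u.
\]
The function $P_u$ is analytic for $|\zeta|<\delta_0$, and $P_0(\zeta)=\sum_jg_j\zeta^j$. Since $\partial_u(e^{u/\zeta}P_u)=e^{u/\zeta}g(u)/\zeta$, we have $Q=e^{\kappa/\zeta}P_\kappa-P_0$. By \eqref{eqb}, the equation for the $g_j$ says
\[
 P_0(\zeta)=\Res_{\zeta'=0}\Big(\frac{Z'(\zeta)}{Z(\zeta)-Z(\zeta')}-\frac1{\zeta-\zeta'}\Big)Q(\zeta')=Z'(\zeta)J(Z(\zeta))-Q(\zeta).
\]
Here $J(v)=\Res_{\zeta'=0}Q(\zeta')/(v-Z(\zeta'))$ is analytic in $\C\setminus\{0\}$ and vanishes at infinity. Thus $Z'(\zeta)J(Z(\zeta))=e^{\kappa/\zeta}P_\kappa(\zeta)$. As $1/\zeta-1/Z(\zeta)$ is analytic at $0$, the function $e^{-\kappa/v}J(v)$ is entire. By Liouville's theorem $J=0$. Hence $P_\kappa=0$ and $g=0$, a contradiction.

By Hadamard's factorization theorem, the logarithm of the determinant is a polynomial of degree at most $2$. Expanding $-\tr(bI)-\frac12\tr(bIbI)$ at $\kappa=0$ identifies it as
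\[
 -b_{00}\kappa+\tfrac12(b_{10}+b_{01}-b_{00}^2)\kappa^2.
\]
By \eqref{eqCFU} and \eqref{eqDefs}, $Z(\zeta)=\zeta+\zeta^2/6+\zeta^3/180+\Or(\zeta^4)$ at $a=0$. This gives $b_{00}=1/6$, $b_{10}=-1/60$ and $b_{01}=1/45$.
\end{proof}

\section{Generating function and density profile}

Let $Y=\frac13-X_t$ and $\Phi(y)=F_t(\frac13-y)$. For real $y$ we have $\Phi(y)=\Pb(Y\geq y)$, so the entire function $p=-\Phi'$ is the density of $Y$. Write $y=\sqrt t\,\xi$ and $\xi=u+\I v$. Proposition~\ref{propUpper} and Cauchy's estimate on unit discs give, for all $M,\eta>0$,
\begin{equation}\label{eqpUpper}
 |p(y)|+|\Phi(y)-1|\leq\exp\Big(\sqrt t\Big[\frac{(u+v)_+^3+(u-v)_+^3}{12}+\eta\Big]+\frac\e2\Re y\Big)+e^{-ct},
\end{equation}
provided that $|v|\leq M$ and $-t^{9/10}-1\leq\Re y\leq M\sqrt t$. For $\xi$ in compact subsets of the sector $|\arg\xi|<\pi/3$, Proposition~\ref{propSector} and \eqref{eqBBD} give
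\begin{equation}\label{eqpSharp}
\begin{aligned}
 \Phi(y)&=\tau_1(\e y)^{-1/16}\exp\Big(-\frac{\sqrt t}6\xi^3-\frac{\sqrt2}3t^{1/4}\xi^{3/2}\Big)(1+o(1)),\\
 p(y)&=\tfrac12\xi^2\,\Phi(y)(1+o(1)).
\end{aligned}
\end{equation}
The second formula follows from the first by Cauchy's formula, because $\Phi(y+d)/\Phi(y)=e^{-d\xi^2/2}+o(1)$ uniformly for $|d|\leq1$.

\begin{proof}[Proof of Theorem~\ref{thmLaplace}]
By complex conjugation we may assume $\Im\mu\geq0$. The function $f(\xi)=\mu\xi-\xi^3/6$ has the saddle point $\xi_0=\sqrt{2\mu}=u_0+\I v_0$, where $0\leq v_0\leq u_0$. For real $d$,
\begin{equation}\label{eqDescent}
 f(\xi_0+d)-f(\xi_0)=-\frac{\xi_0d^2}2-\frac{d^3}6,\qquad\text{with real part}\quad-\frac{d^2}6(3u_0+d).
\end{equation}
Put $\mathcal M=|e^{\sqrt tf(\xi_0)}|$, and call a quantity \emph{negligible} if it is $\Or(e^{-c\sqrt t}\mathcal M)$. Since $\Theta=t^{1/4}\xi_0^{3/2}/\sqrt2$ and $\sqrt tf(\xi_0)=\frac23\Theta^2$, the right side of \eqref{eqLaplace} has modulus $\mathcal M\exp(\Or(t^{1/4}))$.

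Let $L$ be a large constant. Choose any $y_-\in[-t^{9/10}-1,-t^{9/10}]$ and $y_+\in[L\sqrt t,L\sqrt t+1]$. By Lemma~\ref{lemTails} below, the part of $\E e^{\mu Y}=\int e^{\mu y}p(y)\D y$ outside $[y_-,y_+]$ is negligible. We deform $[y_-,y_+]$ to the path $\gamma$ which goes vertically from $y_-$ to height $v_0\sqrt t$, then horizontally, and then vertically down to $y_+$.

On the left side of $\gamma$ we have $|e^{\mu y}|\leq e^{C\sqrt t}$, and $|p|\leq\exp(-ct^{17/30})$ by \eqref{eqpUpper}. On the right side \eqref{eqpSharp} applies, and $\Re f\leq-L^3/6+CL$. So the integral of $|e^{\mu y}p|$ over both sides is negligible.

We split the horizontal part at $u_1=\frac7{12}u_0$. For $u\leq u_1$ we use \eqref{eqpUpper}. The relevant exponent
\[
 \Re(\mu\xi)+\frac{(u+v_0)_+^3+(u-v_0)_+^3}{12}
\]
is nondecreasing in $u$, because $\Re\mu\geq0$. At $u=u_1$ it equals
\[
 \Re f(u_1+\I v_0)+\frac{u_1^3}3+\frac{(v_0-u_1)_+^3}{12}.
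\]
By \eqref{eqDescent} and $v_0\leq u_0$, this is at most
\[
 \Re f(\xi_0)+\frac{-1550+1372+125}{12^4}\,u_0^3=\Re f(\xi_0)-\frac{53}{12^4}\,u_0^3.
\]
Taking $\eta$ small, we see that this part is negligible too.

For $u\geq u_1$ we have $v_0/u\leq12/7<\sqrt3$, so \eqref{eqpSharp} applies. Substitute $\xi=\xi_0+t^{-1/4}r$. By \eqref{eqDescent}, the integrand divided by its value at $r=0$ is bounded by $Ce^{-cr^2+C|r|}$. For bounded $r$ this ratio equals $\exp(-\xi_0r^2/2-\sqrt{\xi_0/2}\,r)+o(1)$. The integral of this Gaussian is $\sqrt{2\pi/\xi_0}\,e^{1/4}$, and $\D y=t^{1/4}\D r$. Therefore
\[
 \E e^{\mu Y}=\frac{\xi_0^2}2\,\tau_1\big(\e\sqrt t\,\xi_0\big)^{-1/16}\,t^{1/4}\sqrt{\frac{2\pi}{\xi_0}}\;e^{1/4}\exp\Big(\frac23\Theta^2-\frac23\Theta\Big)(1+o(1)).
\]
Here $\e\sqrt t\,\xi_0=2\Theta^{2/3}$ and $\frac12\xi_0^2t^{1/4}\sqrt{2\pi/\xi_0}=\sqrt\pi\,\Theta$, which gives \eqref{eqLaplace}. All estimates are uniform for $\mu$ in the stated compact sets. For $\mu=-\I k$ we have $\Re\Theta^2=-|k|^{3/2}\sqrt t$, and \eqref{eqChar} follows.
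\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmDensity}]
We have $\rho_t(x)=\sum_{n\in\Z}p(\beta+n)$ with $\beta=t+\frac13-x$. We use the preceding proof with $\mu=2\pi\I$, and choose $y_\pm\in\beta+\frac12+\Z$. By Lemma~\ref{lemTails}, the terms with $\beta+n\notin[y_-,y_+]$ have a negligible sum, and $1-\int_{y_-}^{y_+}p$ is negligible.

Let $\chi(y)=e^{2\pi\I(y-\beta)}$. Apply the residue theorem to $p/(\chi-1)$ on the rectangle bounded by $\gamma$ and its complex conjugate. This gives
\[
 \sum_{y_-<\beta+n<y_+}p(\beta+n)=\int_{y_-}^{y_+}p\,\D y+2\Re\int_\gamma p\,\chi\,\D y+2\Re\int_\gamma\frac{p\,\chi^2}{1-\chi}\,\D y.
\]
On the vertical sides $\chi<0$, so $|\chi^2/(1-\chi)|\leq|\chi|$, and we have seen that the integral of $|p\chi|$ over them is negligible. On the horizontal part $|\chi|=e^{-2\pi v_0\sqrt t}$ with $v_0=\sqrt{2\pi}$, and the integral of $|p\chi|$ is at most $\mathcal M\exp(Ct^{1/4})$. So the last term is negligible. Uniformly in $x$,
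\[
 \rho_t(x)=1+2\Re\big(e^{-2\pi\I\beta}\,\E e^{2\pi\I Y}\big)+\Or(e^{-c\sqrt t}\mathcal M).
\]
Theorem~\ref{thmLaplace} with $\Theta=\vartheta e^{3\pi\I/8}$ now gives \eqref{eqDensity}.
\end{proof}

\begin{lemma}\label{lemTails}
For every $N>0$ and all sufficiently large $L$, the following holds for large $t$:
\[
 p(y)\leq e^{-Ny}\quad\text{for }y\geq L\sqrt t,\qquad\quad\sum_{n\geq0}p(y-n)\leq e^{-N\sqrt t}\quad\text{for }y\leq-t^{9/10}.
\]
\end{lemma}

\begin{proof}
We begin with a crude lower bound on $\Phi$. By Brownian scaling, $\sup_k(\mathcal L_k(t)-k/2)$ has the law of $x_0(4t)/2$. So it is at most $3t$ with probability at least $1/2$. Let $K\geq1$ be an integer, and add the drift $-K/t$ to $B_i$ for $-2K<i\leq0$. This lowers $\mathcal L_k(t)$ by $K$ if $k<2K$, and does not increase it otherwise. On the event just described, the new value of $x_0(t)$ is therefore at most $3t-K$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
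\[
 \Pb(x_0(t)\leq3t-K)\geq\tfrac14e^{-2K^3/t}.
\]
Hence $-\log\Phi(y+1)\leq C(t+y)^3$ for $y\geq0$.

By \eqref{eqLPP}, $x_0(t)$ is a convex function of the Brownian motions. Gaussian measures are log-concave \cite{Bor74}, so $\log\Phi$ is concave on $\R$, and
\begin{equation}\label{eqConcave}
 p(y)\leq\Phi(y)\big(\log\Phi(y)-\log\Phi(y+1)\big).
\end{equation}
Take the tangent of $\log\Phi$ at $L\sqrt t$, whose value and slope are given by \eqref{eqpSharp}. It shows that $\Phi(y)\leq e^{-L^2y/7}$ for $y\geq L\sqrt t$. Thus $p(y)\leq C(t+y)^3e^{-L^2y/7}$ there, which proves the first bound.

For the second, use $\Phi\leq1$ in \eqref{eqConcave} and telescope. The sum is at most $-\log\Phi(1-t^{9/10})$, and by \eqref{eqpUpper} this is at most $\exp(-ct^{17/30})$.
\end{proof}

\end{document}
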